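# Certifying Born machines against i.i.d. targets: a sharp transport threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A transport certificate for a quantum circuit Born machine must pass every generator within Wasserstein distance $\tau$ of the target and fail every generator beyond a larger distance $\tau'$. We determine how small $\tau'$ can be for the Hamming cost and a target of $n$ independent, identically distributed bits, when the certifier may query the generator's amplitude tree in superposition. For $\tau=\alpha n$ and $\tau'=\beta n$ with fixed $\alpha>0$ there is a sharp threshold in $\beta$: above it $O(n)$ queries suffice, and below it $e^{\Omega(n)}$ are necessary. The remaining results concern the uniform target. There the threshold is the curve $h(\alpha)+h(\tfrac12-\beta)=1$, with $h$ the binary entropy. For $1\ll\tau\ll n$ it is asymptotic to $\sqrt{(n\tau/2)\ln(n/\tau)}$, and at any fixed $\tau>0$ the best $\tau'$ reachable with polynomially many queries has order $\sqrt{n\log n}$. The effective rank of the Fisher matrix of the Möttönen circuit attains these limits, although the trace of that matrix is constant. Assuming lossy functions, the same curve limits polynomial-time certifiers that are handed an explicit circuit. The thresholds are asymptotic and concern noiseless generators.

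## I. Introduction

A quantum circuit Born machine (QCBM) generates bitstrings by measuring a trained circuit. Before the strings are used, someone must check that their distribution is close to the target. The Wasserstein distance $W_1$ with Hamming cost is a natural measure of closeness, because it counts the bit flips needed to repair an average sample.

Leyton-Ortega and Hamilton [1] examined this task for the real-amplitude circuit of Möttönen *et al.* [2]. They proved that the Fisher trace is constant almost everywhere and found that the Fisher rank measures support. They concluded that Fisher information cannot certify the model, and proposed a transport test backed by a vote of the maximum mean discrepancy (MMD). Their closed-form analysis studies defects of the uniform target, and their computations reach eight qubits.

Neither the negative conclusion nor the proposed test says what the best diagnostic achieves as the qubit number grows. With samples alone, transport testing is known to be exponentially costly in the dimension [3,4]. Those bounds do not apply to the owner of a Möttönen circuit, who can evaluate conditional probabilities from its angles.

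Such access can remove an exponential cost entirely. Canonne and Rubinfeld [5] showed that samples together with probability evaluations make total variation and entropy cheap to estimate, and Price *et al.* [6] studied the query cost of total variation for autoregressive models. For transport from a product distribution, Beigi *et al.* [7] showed that the sequential, or Knothe–Rosenblatt, coupling can be implemented efficiently and is optimal among online transports. These results leave open whether an unrestricted certifier can do better.

In this paper, we show that for i.i.d. targets and tolerances proportional to $n$ it cannot, in the worst case. The sequential coupling gives a certain guarantee with $O(n)$ queries, and any fixed improvement of that guarantee costs exponentially many, even on a quantum computer. For the uniform target we also locate the threshold at sublinear tolerances, with its leading constant. To our knowledge, no such threshold was previously known.

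The optimal test for the uniform target can be read from the Fisher matrix. Its effective rank determines the output entropy to within two bits, and a threshold on that one number attains the limits above. The negative conclusion of Ref. [1] therefore does not extend from the trace and the rank to the spectrum. The same results limit the transport test: at any fixed positive tolerance, every polynomial-query rule that passes all good generators also fails to reject some generators at distance $\Omega(\sqrt{n\log n})$.

Section II defines the access model, and Sec. III treats the Fisher spectrum. Section IV states the thresholds and constructs the generators that force them. Section V lists the limitations and Sec. VI concludes. All proofs are in Appendix A.

## II. Setting

### A. Metrics and tolerances

The target is $p=\mathrm{Bern}(\mu)^{\otimes n}$ with a fixed $0<\mu<1$. We write $u$ for the uniform case $\mu=\frac12$. For an output distribution $q$ on $\{0,1\}^n$,

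$$
W_1(p,q)=\min \mathbb E\,d_H(X,Y)=\max_f\,(\mathbb E_qf-\mathbb E_pf). \tag{1}
$$

The minimum runs over couplings of $X\sim p$ and $Y\sim q$, and the maximum over functions that are 1-Lipschitz for the Hamming distance $d_H$. In terms of total variation, $W_1\le n\,\mathrm{TV}$.

A *normalized kernel* is a positive-semidefinite $k$ with $k(x,x)=1$, and

$$
\mathrm{MMD}_k^2(p,q)=\sum_{x,y}(p-q)(x)\,k(x,y)\,(p-q)(y).
$$

Entropy $H$, mutual information $I$ and the binary entropy $h$ are in bits.

### B. Ansatz and access

The Möttönen state is described by a binary tree with $d=2^n-1$ nodes, one for each prefix $s$ of length $|s|<n$. Node $s$ carries an angle $\vartheta_s$ and multiplies the amplitudes of its two branches by $\cos(\vartheta_s/2)$ and $\sin(\vartheta_s/2)$. If $q(s)$ is the probability of the prefix $s$, then

$$
q(s1)=q(s)P_s,\qquad P_s=\sin^2(\vartheta_s/2).
$$

The node angles depend on the circuit angles through $\vartheta=\Lambda\theta$, up to a constant offset set by the compilation. The matrix $\Lambda$ has one block for each depth $k=0,\dots,n-1$, and $\Lambda_k\Lambda_k^\top=2^kI$ [1,2].

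A *query* reads one node angle. Our upper bounds use classical queries and exact arithmetic. Our lower bounds allow queries in superposition and unlimited computation. In them the angles come from a finite list known to the certifier, so each answer is exact.

An amplitude costs $n$ queries. A run of the circuit, of its inverse, or of a copy with parameters shifted by a known vector costs $2n$. The lower bounds therefore cover shots in any basis, collective measurements, and parameter-shift estimates of the Fisher matrix.

### C. Decision rules

A $(\tau,\tau')$-*certifier* returns PASS with probability at least $2/3$ whenever $W_1(p,q)\le\tau$. It returns FAIL with probability at least $2/3$ whenever $W_1(p,q)\ge\tau'$.

We use two statistics, the sequential cost and the entropy deficit:

$$
\mathrm{KR}(q)=\mathbb E_{Y\sim q}\sum_{i=1}^n|P_{Y_{<i}}-\mu|,\qquad
D(q)=n-H(q)=\mathbb E_{Y\sim q}\sum_{i=1}^n\bigl[1-h(P_{Y_{<i}})\bigr]. \tag{2}
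$$

One random root-to-leaf path costs $n$ queries and gives an unbiased estimate of either statistic, with values in $[0,n]$.

Take independent uniform $U_i\in[0,1]$ and set $X_i=\mathbf 1[U_i<\mu]$ and $Y_i=\mathbf 1[U_i<P_{Y_{<i}}]$. This is the sequential coupling [7,8], and it shows that

$$
W_1(p,q)\le \mathrm{KR}(q). \tag{3}
$$

## III. The Fisher spectrum as a certification channel

Let $F$ be the quantum Fisher matrix in the circuit angles. It has trace $d$ and equals the classical Fisher matrix almost everywhere [1]. Its eigenvalues divided by $d$ form a probability vector, and the effective rank $\operatorname{erank}F$ [9] is $2$ raised to the entropy of that vector. We set

$$
\Delta_F=\log_2\frac{d}{\operatorname{erank}F}=\frac1d\operatorname{Tr}(F\log_2F).
$$

**Proposition 1 (Spectral certificate).** *For every parameter value of the Möttönen circuit:*

*(a) The eigenvalues of $F$ are $2^{|s|}q(s)$, one for each node $s$.*

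*(b) $\Delta_F\le D(q)\le\Delta_F+2$.*

*(c) The normalized distance $w=W_1(u,q)/n$ is at most $\frac12$, and*

$$
n\bigl[1-h(\tfrac12-w)\bigr]\le D(q)\le n\,h(w). \tag{4}
$$

The ingredients are known. The diagonal form of the tree metric behind (a) appears in Picozzi [10], and (c) combines Fano's inequality with Marton's coupling argument [8].

Together they bound the transport distance on both sides by a function of the spectrum. The two bounds are far apart, and one might expect a more elaborate diagnostic to narrow the gap. The next section shows that this cannot be done cheaply.

## IV. The threshold and its scope

### A. Tolerances proportional to the qubit number

A *local model* is a tuple of finitely valued random variables $(T,P,X,Y)$, with $P\in[0,1]$ and $X,Y\in\{0,1\}$, such that

$$
\Pr(X=1\mid T)=\mu,\qquad \Pr(Y=1\mid T,P)=P,\qquad I(X;Y\mid T)\le\mathbb E\,h(P). \tag{5}
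$$

Here $T$ plays the role of a bit position and $P$ that of the node probability there. The last condition says that a coupling cannot carry more information than the generator has entropy. Define

$$
\Psi_\mu(\alpha)=\sup\bigl\{\mathbb E|P-\mu| : \text{local models with }\Pr(X\ne Y)\le\alpha\bigr\}.
$$

**Theorem 1 (Sharp threshold).** *Fix $0<\mu<1$ and $0<\alpha<\beta$.*

*(a) If $\beta>\Psi_\mu(\alpha)$, there is an $(\alpha n,\beta n)$-certifier that makes $O(n)$ classical queries.*

*(b) If $\beta<\Psi_\mu(\alpha)$, every $(\alpha n,\beta n)$-certifier makes $e^{\Omega(n)}$ quantum queries.*

*(c) For the uniform target and $\alpha<\frac12$, the threshold $\Psi=\Psi_{1/2}(\alpha)$ is the solution in $(\alpha,\frac12)$ of*

$$
h(\alpha)+h(\tfrac12-\Psi)=1. \tag{6}
$$

*In this case, for $\beta>\Psi$ and large $n$, a threshold on $\Delta_F$ separates the two classes without error. For $\beta<\Psi$, part (b) holds even if the certifier is given the exact spectrum of $F$.*

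For example, $\Psi_{1/2}(0.01)\approx0.166$ and $\Psi_{1/2}(0.05)\approx0.304$. A certifier that tolerates repairs to 5% of the bits can cheaply exclude generators that need 31%. Excluding those that need 30% takes exponentially many queries.

### B. Smaller tolerances

**Theorem 2 (Sublinear tolerances).** *Let the target be uniform. For every $0<\epsilon<1$ there are $C,c>0$ such that the following hold whenever $C\le\tau\le n/C$, with*

$$
\tau^*=\sqrt{\tfrac12\,n\tau\ln(n/\tau)} .
$$

*(a) If $\tau'\ge(1+\epsilon)\tau^*$, a threshold on $\Delta_F$ separates the two classes, and there is a $(\tau,\tau')$-certifier that makes $O(n^2/\epsilon^2)$ classical queries.*

*(b) If $\tau<\tau'\le(1-\epsilon)\tau^*$, every $(\tau,\tau')$-certifier makes at least $(n/\tau)^{c\tau}$ quantum queries, even when given the exact spectrum of $F$.*

The bound in (b) is superpolynomial as soon as $\tau\to\infty$. Reference [1] instead holds the tolerance at $0.05$ for all $n$. Blending our generators with the target reaches that regime.

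**Corollary 1 (Fixed tolerance).** *Let the target be uniform and fix $\tau>0$.*

*(a) For large $n$ and $\tau'=\sqrt{n\tau\ln n}$, a threshold on $\Delta_F$ separates the two classes, and $O(n^2)$ classical queries suffice.*

*(b) There are $C,c>0$ such that, for $C\le g\le n^{1/4}$, every $(\tau,\ \tau\sqrt{n\ln n}/g)$-certifier makes at least $n^{cg^2}$ quantum queries.*

*In particular, no polynomial-query certifier achieves $\tau'=o(\sqrt{n\log n})$.*

### C. Two generator families

Split the bits into $L\ge2$ blocks of length $\ell=\lfloor n/L\rfloor$. Leftover bits follow the target independently. They do not affect $W_1$, and we omit them from the notation.

A *pattern* is a vector $z\in[0,1]^\ell$, with block distribution $\nu_z=\bigotimes_i\mathrm{Bern}(z_i)$. Let $V$ be a random pattern with independent, finitely valued coordinates, and put $\bar\nu=\mathbb E\,\nu_V$. For $j=2,\dots,L$, let $v_j$ be a function that assigns a pattern to each value of the first $j-1$ blocks. The generator is

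$$
q_v(y_1,\dots,y_L)=\bar\nu(y_1)\prod_{j=2}^L\nu_{v_j(y_{<j})}(y_j). \tag{7}
$$

Its node angles are $2\arcsin\sqrt{P_s}$, where $P_s$ is the relevant coordinate of the pattern, or of $\mathbb EV$ in the first block.

We draw $v_2,\dots,v_L$ independently, in one of two ways.

- In the **fresh family**, every prefix receives an independent copy of $V$.
- In the **recycled family**, each $v_j$ has a list of $R$ independent copies of $V$. Every prefix receives an independently and uniformly chosen entry of that list.

In a fresh generator, a few flips in one block lead to many unrelated patterns for the next block. Some of these suit a given target string, so transport is cheap for a coupling that can look ahead. A recycled generator offers only $R$ patterns, however many bits are flipped. A certifier that makes few queries cannot see that the patterns repeat. The following lemmas make these three statements precise.

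**Lemma 1 (Fresh generators are close).** *Let $\Gamma$ couple $X\sim\mathrm{Bern}(\mu)^{\otimes\ell}$ with $Y\sim\bar\nu$. Suppose that $r\ge0$, $A\ge2K>0$, and*

$$
\Pr_\Gamma\bigl[d_H(X,Y)>r\ \text{ or }\ \Gamma(Y\mid X)>1/A\bigr]\le\eta,\qquad
\Pr_{V,\;Y\sim\nu_V}\bigl[\nu_V(Y)>K\bar\nu(Y)\bigr]\le\eta. \tag{8}
$$

*Then, in the fresh family,*

$$
\mathbb E\,\bigl(W_1(p,q_v)-Lr\bigr)_+\le n\bigl(3L\eta+\sqrt{2K/A}\bigr).
$$

*The conclusion also holds if the values of each $v_j$ are only pairwise independent.*

**Lemma 2 (Recycled generators are far).** *Suppose that each $v_j$ takes at most $R$ values and that each value $z$ satisfies $\sum_i|z_i-\mu|\ge B$. Then*

$$
W_1(p,q_v)\ge(L-1)\Bigl(B-\sqrt{\tfrac12\ell\ln R}\Bigr).
$$

**Lemma 3 (The families look alike).** *Suppose that a certifier is required to pass a fresh generator, and to fail a recycled one, each with probability at least $0.8$ over the choice of generator. Then it makes at least $c_0(R/L)^{1/3}$ quantum queries, for an absolute $c_0>0$.*

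The fresh family is a random tree code, an idea that goes back to Jelinek [11]. Lemma 1 adapts the truncated second-moment proof of soft covering [12] to codewords that share prefixes. Lemma 3 rests on Zhandry's theorem on small-range distributions [13].

### D. The discrepancy vote and explicit circuits

A certifier might hope to escape the lower bounds by consulting a second metric, as in Ref. [1], or by inspecting the generator's circuit.

To treat the second option we use a cryptographic assumption. We say that *lossy functions exist* if two polynomial-time samplers output circuits on $n$-bit inputs such that:

- the first sampler gives injective functions;
- the second gives functions with at most $2^{\sqrt n}$ values;
- no polynomial-time algorithm distinguishes the two outputs with nonnegligible advantage.

Peikert and Waters [14] construct such samplers, secure against classical algorithms, from the decisional Diffie–Hellman assumption.

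**Corollary 2 (Additional information).** *Let the target be uniform.*

*(a) Fix $\tau_{\mathrm{MMD}}>0$ and a normalized kernel for each $n$. For large $n$, the lower bounds of Theorems 1 and 2 and Corollary 1 remain valid under the promise $\mathrm{MMD}_k^2(u,q)\le\tau_{\mathrm{MMD}}$.*

*(b) Suppose that lossy functions exist and that $0<\alpha<\beta<\Psi_{1/2}(\alpha)$. Then no polynomial-time algorithm is an $(\alpha n,\beta n)$-certifier when its input is a Boolean circuit computing $s\mapsto P_s$. This covers quantum algorithms if the lossy functions are secure against them.*

## V. Discussion and limitations

The false-pass bound of Ref. [1] needs only polynomially many shots, and it is consistent with our results because it controls one kind of error. Corollary 1 shows what the other kind must be. At large $n$ and for the uniform target, a polynomial-cost rule that reliably rejects generators slightly beyond a fixed tolerance cannot reliably pass all generators within it.

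The results are asymptotic. At eight qubits the whole tree can be read, and the two-bit slack in Proposition 1 makes the spectral certificate weak. We therefore do not contradict the numerical findings of Ref. [1]. We also do not claim that the effective rank is cheap to measure from shots. Our efficient certifier estimates $D(q)$ from node queries.

We treat the Hamming cost, noiseless generators and i.i.d. targets. The Fisher statements need the uniform target and the Möttönen circuit angles. The query model does not include direct reads of the circuit angles $\theta$, each of which combines an entire level of the tree. Corollary 2(b) concerns a succinct description of the tree and is conditional.

We have not determined the exact query exponent below the threshold, the cost on the threshold itself, or the constant in Corollary 1.

## VI. Conclusion

For i.i.d. targets and tolerances proportional to $n$, transport certification passes from linear to exponential query cost across a single curve. For the uniform target we have given that curve in closed form and followed it down to fixed tolerances, where the best polynomial-query guarantee has order $\sqrt{n\log n}$. On this target the effective rank of the Fisher matrix attains these limits, and a discrepancy vote at fixed tolerance does not improve them.

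## Appendix A: Proofs

### 1. Proof of Proposition 1

**Step 1 (Eigenvalues).** Let $|\phi_s\rangle$ be the real unit vector prepared by the subtree at $s$, so that

$$
|\phi_s\rangle=\cos(\vartheta_s/2)|0\rangle|\phi_{s0}\rangle+\sin(\vartheta_s/2)|1\rangle|\phi_{s1}\rangle .
$$

The derivative of the full state with respect to $\vartheta_s$ is $\partial_s|\psi\rangle=\pm\sqrt{q(s)}\,|s\rangle\,\partial_s|\phi_s\rangle$. Its squared norm is $q(s)/4$.

Derivatives at incomparable nodes have disjoint supports. If $s'$ lies in the subtree of a child $t$ of $s$, then $\partial_{s'}|\psi\rangle$ is proportional to $|t\rangle\partial_{s'}|\phi_t\rangle$. The part of $\partial_s|\psi\rangle$ on that branch is proportional to $|t\rangle|\phi_t\rangle$. These vectors are orthogonal because $|\phi_t\rangle$ is real and has constant norm.

For a real state the Fisher matrix is $4\langle\partial_s\psi|\partial_{s'}\psi\rangle$, which is therefore $\operatorname{diag}(q(s))$ in the node angles. Hence $F=\Lambda^\top\operatorname{diag}(q(s))\Lambda$. Each $2^{-k/2}\Lambda_k$ is orthogonal, which proves (a).

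**Step 2 (Effective rank).** Let $Y\sim q$ and $D_k=k-H(Y_{\le k})$. By (a),

$$
\Delta_F=\sum_{k=0}^{n-1}\frac{2^k}{d}\sum_{|s|=k}q(s)\log_2\bigl(2^kq(s)\bigr)=\sum_{k=0}^{n-1}\frac{2^k}{d}\,D_k .
$$

The weights sum to one. Moreover $D(q)-D_k=n-k-H(Y_{>k}\mid Y_{\le k})$ lies in $[0,n-k]$, and $\sum_k2^k(n-k)=2^{n+1}-n-2\le2d$. This proves (b).

**Step 3 (Transport).** For an optimal coupling of $X\sim u$ and $Y\sim q$,

$$
n-H(Y)\le H(X\mid Y)\le\sum_ih\bigl(\Pr[X_i\ne Y_i]\bigr)\le n\,h(w).
$$

In the other direction, $h(P)=h(\frac12-|P-\frac12|)$, so concavity gives $H(q)\le n\,h(\frac12-\mathrm{KR}(q)/n)$. By Eq. (3), $w\le\mathrm{KR}(q)/n\le\frac12$. Since $h$ increases on $[0,\frac12]$, part (c) follows. ∎

### 2. Proofs of Lemmas 1–3

*Proof of Lemma 1.*

**Step 1 (A nearby distribution).** Given $v$, draw $Y\sim q_v$, and then draw each block $X_j$ independently from $\Gamma(\,\cdot\mid Y_j)$. Let $\tilde p_v$ be the law of $X$.

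The functions $v_j$ are independent, so $\mathbb E_vq_v=\bar\nu^{\otimes L}$. After averaging over $v$, each pair $(X_j,Y_j)$ has law $\Gamma$. Since

$$
d_H(X,Y)\le Lr+\ell\,\#\{j:d_H(X_j,Y_j)>r\},
$$

the triangle inequality gives

$$
\mathbb E\bigl(W_1(p,q_v)-Lr\bigr)_+\le n\eta+n\,\mathbb E\,\mathrm{TV}(p,\tilde p_v). \tag{A1}
$$

**Step 2 (Truncation).** All sums over $y$ below run over the support of $\bar\nu^{\otimes L}$. Put $G_j(y)=\nu_{v_j(y_{<j})}(y_j)/\bar\nu(y_j)$, which has mean one over $v$. By Bayes' rule,

$$
\frac{\tilde p_v(x)}{p(x)}=\sum_y\prod_{j=1}^L\Gamma(y_j\mid x_j)\prod_{j=2}^LG_j(y).
$$

Define $\Gamma'$ by setting to zero the conditional probabilities that exceed $1/A$. Define $G_j'$ by setting to zero the values that exceed $K$. Let $Z(x)$ be the same sum formed with $\Gamma'$ and $G_j'$. Then $0\le Z\le\tilde p_v/p$ and $\mathbb E_vZ(x)\le1$.

The quantity $\mathbb E_{x\sim p}\mathbb E_vZ(x)$ is the probability that no truncation occurs in the experiment of Step 1. In that experiment $Y_{<j}$ is independent of $v_j$, so $(v_j(Y_{<j}),Y_j)$ has the law that appears in the second condition of Eq. (8). A union bound shows that this probability is at least $1-2L\eta$. Therefore

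$$
\mathbb E\,\mathrm{TV}(p,\tilde p_v)\le\mathbb E_{x\sim p}\mathbb E_v(1-Z(x))_+\le2L\eta+\max_x\sqrt{\operatorname{Var}_vZ(x)} . \tag{A2}
$$

**Step 3 (Variance).** Fix $x$. Write $\omega(y)=\prod_j\Gamma'(y_j\mid x_j)$ and $G'(y)=\prod_{j\ge2}G_j'(y)$, so that

$$
\operatorname{Var}_vZ(x)=\sum_{y,y'}\omega(y)\omega(y')\operatorname{Cov}\bigl(G'(y),G'(y')\bigr).
$$

If $y_1\ne y_1'$, every $v_j$ is evaluated at two distinct prefixes, and the covariance is zero.

Otherwise let $i\in\{1,\dots,L-1\}$ be the largest index with $y_{\le i}=y'_{\le i}$. For the $i$ indices $j=2,\dots,i+1$ we have $\mathbb E\,G_j'(y)G_j'(y')\le K\,\mathbb E\,G_j(y')=K$. For larger $j$ the prefixes differ, and this expectation is at most one. The covariance is thus at most $K^i$.

The pairs that agree on the first $i$ blocks have total weight at most

$$
\prod_{j\le i}\sum_{y_j}\Gamma'(y_j\mid x_j)^2\le A^{-i}.
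$$

Hence $\operatorname{Var}_vZ(x)\le\sum_{i\ge1}(K/A)^i\le2K/A$, and Eqs. (A1) and (A2) give the claim. Within each $v_j$ we used only pairwise independence. ∎

*Proof of Lemma 2.* For a pattern $z$ and a block $x\in\{0,1\}^\ell$, set

$$
f_z(x)=\sum_i\operatorname{sgn}(z_i-\mu)(x_i-\mu).
$$

This function is 1-Lipschitz, and its mean under $\nu_z$ is $\sum_i|z_i-\mu|$. Under the target it has mean zero, and Hoeffding's lemma gives $\mathbb Ee^{tf_z}\le e^{t^2\ell/8}$. A maximum of at most $R$ such functions therefore has target mean at most

$$
\inf_{t>0}\Bigl(\frac{\ln R}{t}+\frac{t\ell}{8}\Bigr)=\sqrt{\tfrac12\ell\ln R}.
$$

Now take

$$
f(y)=\sum_{j=2}^L\ \max_{z\in\operatorname{range}(v_j)}f_z(y_j),
$$

which is 1-Lipschitz. Choosing $z=v_j(y_{<j})$ in each maximum shows that $\mathbb E_{q_v}f\ge(L-1)B$. Equation (1) completes the proof. ∎

*Proof of Lemma 3.* We use the following theorem of Zhandry [13]. Take any distribution on a finite set. Compare a function whose values are independent samples of it with a function whose values are chosen independently and uniformly from a list of $R$ independent samples. The acceptance probabilities of a $Q$-query quantum algorithm on the two differ by at most $C_0Q^3/R$, where $C_0$ is absolute.

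One node query to $q_v$ can be simulated with two queries to each $v_j$, one to compute the pattern and one to erase it. Replace the functions $v_j$ one at a time. The certifier's PASS probabilities on the two families then differ by at most $8C_0LQ^3/R$.

By hypothesis they differ by at least $0.8\cdot\frac23-(0.2+0.8\cdot\frac13)=\frac1{15}$. This gives the bound on $Q$. ∎

### 3. Proof of Theorem 1

**Step 1 (Upper bound).** Let $(X^n,Y^n)$ optimally couple $p$ and $q$, and let $T$ be an independent uniform position. Set $X=X_T$, $Y=Y_T$ and $P=P_{Y_{<T}}$. The first two conditions of Eq. (5) hold by construction. Since the $X_i$ are independent,

$$
nI(X;Y\mid T)=\sum_iI(X_i;Y_i)\le I(X^n;Y^n)\le H(q)=n\,\mathbb E\,h(P).
$$

We obtain a local model with $\Pr(X\ne Y)=W_1/n$ and $\mathbb E|P-\mu|=\mathrm{KR}/n$.

Thus $W_1\le\alpha n$ implies $\mathrm{KR}\le n\Psi_\mu(\alpha)$. By Eq. (3), $W_1\ge\beta n$ implies $\mathrm{KR}\ge\beta n$. An average over $O((\beta-\Psi_\mu(\alpha))^{-2})$ random paths separates these cases, which proves (a).

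**Step 2 (A model with slack).** Suppose that $\beta<\Psi_\mu(\alpha)$. Choose a local model with $\Pr(X\ne Y)\le\alpha$ and $\mathbb E|P-\mu|>\beta$.

We mix in two further models, recording the choice in $T$. Both have $P=\mu$. The first has $X=Y$ and weight $\sigma$, and the second has independent $X,Y$ and weight $\sigma\alpha$. The disagreement probability becomes at most $(1-\sigma)\alpha+\sigma\alpha/2<\alpha$, and the information inequality becomes strict. For small $\sigma>0$ we still have $\mathbb E|P-\mu|>\beta$.

Because $\mathbb Eh(P)=H(Y\mid T,P)$,

$$
\mathbb Eh(P)-I(X;Y\mid T)=H(Y\mid X,T)-I(P;Y\mid T).
$$

Write $a=\Pr(X\ne Y)$ and $b=\mathbb E|P-\mu|$. There is then a $\delta>0$ with

$$
a\le\alpha-2\delta,\qquad b\ge\beta+4\delta,\qquad H(Y\mid X,T)-I(P;Y\mid T)\ge3\delta. \tag{A3}
$$

**Step 3 (Fresh family).** Let $L=\lceil1/\delta\rceil$. Choose $t_1,\dots,t_\ell$ in the support of $T$, with frequencies that tend to its law as $n\to\infty$. Give $V_i$ the law of $P$ conditioned on $T=t_i$. Let $\Gamma$ be the product of the laws of $(X,Y)$ conditioned on $T=t_i$. Its marginals are those required in Lemma 1.

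The block variables $d_H(X,Y)$, $-\log_2\Gamma(Y\mid X)$ and $\log_2[\nu_V(Y)/\bar\nu(Y)]$ in Eq. (8) are sums of independent bounded terms. Their means per coordinate tend to $a$, $H(Y\mid X,T)$ and $I(P;Y\mid T)$, respectively. Hence Eq. (8) holds with $\eta\to0$ for

$$
r=(a+\delta)\ell,\qquad A=2^{\ell[H(Y\mid X,T)-\delta]},\qquad K=2^{\ell[I(P;Y\mid T)+\delta]} .
$$

Here $K/A\le2^{-\delta\ell}$ and $Lr\le(\alpha-\delta)n$. By Lemma 1 and Markov's inequality, $W_1(p,q_v)\le\alpha n$ with probability tending to one.

**Step 4 (Recycled family).** Take $R=\lfloor e^{\delta^2\ell}\rfloor$. By Hoeffding's inequality, a pattern violates $\sum_i|V_i-\mu|\ge(b-\delta)\ell$ with probability at most $e^{-(2-o(1))\delta^2\ell}$. With probability tending to one, none of the $(L-1)R$ listed patterns violates it. Lemma 2 then gives

$$
W_1(p,q_v)\ge(L-1)\ell\,(b-2\delta)\ge(1-\delta-o(1))(\beta+2\delta)\,n\ge\beta n
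$$

for large $n$, where we used $\beta+2\delta\le1$. Lemma 3 proves (b).

**Step 5 (Uniform target).** Let $\mu=\frac12$. Every local model with $\Pr(X\ne Y)\le\alpha<\frac12$ satisfies

$$
1-h(\alpha)\le I(X;Y\mid T)\le\mathbb Eh(P)\le h\bigl(\tfrac12-\mathbb E|P-\tfrac12|\bigr).
$$

Conversely, take $T$ constant and $P=\frac12\pm b$ with equal probabilities, and obtain $X$ by flipping $Y$ independently with probability $a$. This is a local model exactly when $h(a)+h(\frac12-b)\ge1$. These two facts prove Eq. (6). Its solution exceeds $\alpha$ because $h(x)>2x$ on $(0,\frac12)$.

For $\Psi<\beta\le\frac12$, Proposition 1 gives $\Delta_F\le nh(\alpha)$ on the good class and $\Delta_F\ge n[1-h(\frac12-\beta)]-2$ on the bad class. These ranges are disjoint for large $n$. For $\beta>\frac12$ the bad class is empty.

For $\beta<\Psi$, use the symmetric model above with $a<\alpha$, $b>\beta$ and $h(a)+h(\frac12-b)>1$. It satisfies Eq. (A3) for some $\delta>0$, so Steps 3 and 4 apply. Every node in blocks $2,\dots,L$ splits its mass in the proportions $\frac12\pm b$, and every other node splits it evenly. The multiset of masses at each depth is therefore independent of $v$. By Proposition 1(a), all generators in both families have the same spectrum, so revealing it gives no information. ∎

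### 4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Throughout, $C$ is sufficiently large in terms of $\epsilon$. The hypothesis implies $n\ge C^2$.

**Step 1 (Upper bound).** Put $M=\tau\log_2(n/\tau)$. We need only that $\ln(n/\tau)\ge1/\epsilon$ and $\epsilon M>2$. If $W_1\le\tau$, Eq. (4) gives

$$
D(q)\le\tau\log_2(en/\tau)\le(1+\epsilon)M.
$$

If $W_1\ge(1+\epsilon)\tau^*$, then Eq. (4) and Pinsker's inequality $1-h(\frac12-w)\ge2w^2/\ln2$ give $D(q)\ge(1+2\epsilon)M$. The gap exceeds two, so $\Delta_F$ separates the classes.

The one-path estimate of $D(q)$ has variance at most $nD(q)$. Average $m$ paths and compare the result with $(1+\frac32\epsilon)M$. By Chebyshev's inequality, either error probability is at most $36n/(m\epsilon^2M)$. Thus $m=O(n/\epsilon^2)$ paths suffice, which proves (a).

**Step 2 (Parameters).** Set

$$
\delta=\frac\epsilon5,\quad L=\Bigl\lceil\frac1\delta\Bigr\rceil,\quad r=\Bigl\lfloor\frac{\tau-1}{L}\Bigr\rfloor,\quad\lambda=r\ln\frac n\tau,\quad b=\sqrt{\frac{(1-3\delta)\lambda}{2\ell}} .
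$$

Then $L\ell\ge(1-\delta)n$ and $Lr\ge(1-\delta)\tau$. Since $L\tau\le n$, we also have $\ell/r\ge(n-L)/(\tau-1)\ge n/\tau$.

The function $\tau\ln(n/\tau)$ increases for $\tau\le n/e$. It follows that

$$
\lambda\ge\frac{\tau\ln(n/\tau)}{2L}\ge\frac{C}{4L}\ln n,\qquad b^2\le\frac{\ln C}{2C}. \tag{A4}
$$

Let $V$ be uniform on $\{\frac12-b,\frac12+b\}^\ell$, so that $\bar\nu$ is uniform. Let $\Gamma$ flip a uniformly chosen set of exactly $r$ bits. The first event of Eq. (8) never occurs for

$$
A=\binom\ell r\ge(\ell/r)^r\ge e^\lambda .
$$

**Step 3 (Fresh family).** The variable $\ln[\nu_V(Y)/\bar\nu(Y)]$ is a sum of $\ell$ independent terms, equal to $\ln(1\pm2b)$ with probabilities $\frac12\pm b$. Each term has mean

$$
\sum_{k\ge1}\frac{(2b)^{2k}}{2k(2k-1)}\le\frac{2b^2}{1-4b^2}.
$$

By Eq. (A4), $b$ is small. Each term therefore lies in an interval of length at most $5b$, and the sum has mean at most $(1-2\delta)\lambda$. For $K=e^{(1-\delta)\lambda}$, Hoeffding's inequality bounds the second probability in Eq. (8) by

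$$
\exp\Bigl(-\frac{2\delta^2\lambda^2}{25b^2\ell}\Bigr)\le e^{-4\delta^2\lambda/25}.
$$

Lemma 1 and Eq. (A4) now give

$$
\mathbb E(W_1-Lr)_+\le n\bigl(3Le^{-4\delta^2\lambda/25}+\sqrt2\,e^{-\delta\lambda/2}\bigr)\le0.1 .
$$

With probability at least $0.9$, therefore, $W_1\le Lr+1\le\tau$.

**Step 4 (Recycled family).** Take $R=\lfloor e^{\delta^2\lambda}\rfloor$ and apply Lemma 2 with $B=b\ell$. Every recycled generator satisfies

$$
W_1\ge(L-1)\bigl(\sqrt{1-3\delta}-\delta\bigr)\sqrt{\ell\lambda/2}\ge(1-\delta)^2(1-3\delta)\,\tau^*\ge(1-\epsilon)\tau^* .
$$

Here we used $\sqrt{1-3\delta}\ge1-2\delta$ and $L\sqrt{\ell\lambda/2}\ge(1-\delta)\tau^*$.

By Lemma 3 and Eq. (A4), the number of queries is at least

$$
c_0(R/L)^{1/3}\ge e^{\delta^2\lambda/4}\ge(n/\tau)^{\delta^2\tau/(8L)} .
$$

All these generators share one spectrum, as in Step 5 of the preceding proof. ∎

*Proof of Corollary 1.* For fixed $\tau$ and large $n$, the two conditions of Step 1 above hold with $\epsilon=\frac13$. Also $\frac43\tau^*\le\sqrt{n\tau\ln n}$. This proves (a).

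For (b), put $\tau_0=g^2/16\le\sqrt n$. If $C$ is large, then $\tau_0\ge\tau$, and Theorem 2(b) applies at tolerance $\tau_0$ with $\epsilon=\frac12$. It shows that separating $W_1\le\tau_0$ from $W_1\ge\frac14\sqrt{n\tau_0\ln n}$ takes at least $n^{c\tau_0/2}$ queries.

Replace $q$ by $q'=(1-\sigma)u+\sigma q$, with $\sigma=\tau/\tau_0$. By Eq. (1), $W_1(u,q')=\sigma W_1(u,q)$. The two classes become $W_1\le\tau$ and $W_1\ge\tau\sqrt{n\ln n}/g$.

The node probability $q'(s1)/q'(s)$ is determined by the nodes of $q$ on the path to $s$. One quantum query to $q'$ therefore costs at most $2n$ queries to $q$. For large $C$, this factor is absorbed by decreasing $c$. ∎

### 5. Proof of Corollary 2

(a) Draw a generator from either uniform-target family, and then draw two shots $Y,Y'$ from it. Since $\mathbb E_vq_v=u$ and $|k|\le1$,

$$
\mathbb E_v\mathrm{MMD}_k^2(u,q_v)=\mathbb E\,k(Y,Y')-\mathbb E_{u\otimes u}k\le2\,\mathrm{TV}\bigl(\operatorname{law}(Y,Y'),u\otimes u\bigr).
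$$

Generate the shots block by block. Their first blocks coincide with probability $2^{-\ell}\le1/R$. If they differ, then at each later block of the recycled family the two prefixes select the same list index with probability $1/R$. As long as neither event occurs, the two patterns are independent copies of $V$, so the next blocks are independent and uniform.

This couples $(Y,Y')$ to $u\otimes u$ with failure probability at most $L/R$. Hence $\mathbb E_v\mathrm{MMD}_k^2\le2L/R\to0$. The promise thus holds with probability $1-o(1)$ in both families, and Lemma 3 still applies. The blend used in Corollary 1 only decreases the discrepancy.

(b) Use the symmetric model from Step 5 of the proof of Theorem 1, with $b$ rational. Let $f$ be a circuit from either sampler. Choose independent, uniformly random affine maps $M_2,\dots,M_L$ over $\mathbb F_2$ from the output space of $f$ to $\{0,1\}^\ell$. Define

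$$
v_j(y_{<j})_i=\tfrac12+b\,(-1)^{[M_j(f(y_{<j}0\cdots0))]_i}.
$$

A Boolean circuit for $s\mapsto P_s$ can be built from these data in polynomial time.

If $f$ is injective, the functions $v_j$ are independent, and the values of each are pairwise independent copies of $V$. Lemma 1, with the parameters from Step 3 of the proof of Theorem 1, gives $W_1\le\alpha n$ with probability $1-o(1)$.

If $f$ is lossy, each $v_j$ takes at most $2^{\sqrt n}$ values. Lemma 2 gives $W_1\ge(L-1)b\ell-o(n)\ge\beta n$ for large $n$.

A polynomial-time certifier would therefore distinguish the samplers with advantage $\frac13-o(1)$, contrary to the assumption. ∎
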